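# On the complexity of finding stationary points of sums of smooth one-dimensional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension one, either randomness or function values suffice to find stationary points of smooth non-convex functions faster than gradient descent. We ask whether these speed-ups survive when one-dimensional functions are summed along an unknown orthonormal basis of $\mathbb R^d$. The speed-up from randomness does: for every $\delta>0$, a randomized momentum method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-1-\delta}\operatorname{polylog}d)$ gradient queries, whereas deterministic gradient methods need $\Omega(\varepsilon^{-2})$. The exponential speed-up from function values does not: once $d\ge\varepsilon^{-1}\log(1/\varepsilon)$, even randomized algorithms that see function values need $\Omega(1/\varepsilon)$ queries.

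## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $1$-smooth, possibly non-convex, with $f(0)-\inf f\le1$. We seek an *$\varepsilon$-stationary point*, meaning a point $x$ with $\|\nabla f(x)\|<\varepsilon$. Gradient descent (GD) finds one with $O(1/\varepsilon^2)$ queries, and in high dimension no algorithm does better (Carmon et al., 2020).

The line is different. For $d=1$, Chewi, Bubeck and Salim (2023) proved that the complexity with gradient queries is $\Theta(1/\varepsilon^2)$ for deterministic algorithms and $\Theta(1/\varepsilon)$ for randomized ones. With function values, it is $\Theta(\log(1/\varepsilon))$ for both. For general functions such gains are confined to very low dimension: the exponent of GD is optimal from $d=6$ on (Ou et al., 2026; see also Zhou, Liu and Suzuki, 2026).

We ask whether the one-dimensional speed-ups *tensorize*. Following Altschuler and Parrilo (2024), call $f$ *separable* if
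$$f(x)=\sum_{i=1}^d f_i(\langle e_i,x\rangle)$$
for some orthonormal basis $(e_i)$, **which is not given to the algorithm**. For $C^2$ functions, this says that the Hessians of $f$ commute. The class is thus a non-linear analogue of the quadratics, in which each eigendirection carries an arbitrary smooth landscape.

The fast one-dimensional algorithms do not extend to this class. They test signs and bisect, and doing so in each coordinate requires the basis. A finite-difference Hessian, the natural way to look for the basis, already costs $d$ queries. What does extend is a *linear* method such as GD or momentum, which treats all coordinates alike and never branches. Such a method must cross long gentle slopes, notice narrow walls and stay stable on rough terrain, without knowing which of these it faces. It must also make the gradients of all coordinates small at the same moment. We show that this is possible.

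| Algorithm class | Oracle | $d=1$ (Chewi et al.) | Separable | Lower bound | Upper bound |
|---|---|---|---|---|---|
| Deterministic | 1st | $\Theta(1/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ | Chewi et al. | GD |
| Randomized | 1st | $\Theta(1/\varepsilon)$ | $1/\varepsilon^{1+o(1)}$ | Chewi et al. | Theorem 3 |
| Randomized | 0th + 1st | $\Theta(\log(1/\varepsilon))$ | $1/\varepsilon^{1+o(1)}$ | Theorem 2 | Theorem 3 |

*Table 1: Query complexities. The separable column assumes $\varepsilon^{-1}\log(1/\varepsilon)\le d\le\exp(\varepsilon^{-o(1)})$.*

**Our contributions.** We determine the randomized query exponent for separable functions, with and without function values (Table 1).

- **Acceleration without convexity or higher smoothness.** The exponent improves from $2$ to $1+\delta$, with polylogarithmic dependence on $d$. We know of no earlier polynomial improvement on GD for this class in high dimension.
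- **Randomness helps in every dimension.** The nearly quadratic gap between deterministic and randomized gradient methods persists in high dimension. It is achieved by a method whose coefficients are all drawn before the first query.
- **Function values stop helping.** On the line they give randomized algorithms an exponential gain. For large sums they do not change the randomized exponent.

**Related works.** In the plane, Hollender and Zampetakis (2023) obtain $O(1/\varepsilon)$ queries with function values, and Zhou, Sugiyama and Suzuki (2026) obtain $\widetilde O(\varepsilon^{-4/3})$ with randomized gradient queries. Closest in spirit to our work is Altschuler and Parrilo (2024), who accelerate GD by random step sizes on separable *strongly convex* functions. We use their reduction to one coordinate.

Our algorithm borrows several ingredients. Momentum with exponentially distributed step lengths is the continuized method of Even et al. (2021). Hermant et al. (2026) obtain an $O(\varepsilon^{-7/4})$ rate with it, assuming a Lipschitz Hessian. Zhang and Cutkosky (2024) use exponential step lengths to make a gradient an unbiased estimate of a change in function value. Lucas et al. (2019) sum momenta with different memories to obtain damping. Energy arguments with small random perturbations appear in Jin et al. (2018). The new ingredient here is a comparison between rounds of different damping strengths, based on $2$-variation.

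**Conventions and notation.** A function is $1$-smooth if its gradient is $1$-Lipschitz. General smoothness and gap parameters reduce to ours by rescaling. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $[a,b]$ for the segment between $a$ and $b$ in either order.

## 2 Results

This section describes the constructions and states the theorems. Appendix A contains the proofs.

Let $\mathscr C(\varepsilon,d;\mathscr O)$ be the least number of queries to the oracle $\mathscr O$ with which a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $1/2$, for every separable $1$-smooth $f$ with $f(0)-\inf f\le1$. The output counts as a query. The oracle $\mathscr O^{1}$ returns $\nabla f(x)$, and $\mathscr O^{0+1}$ also returns $f(x)$.

Call a method *linear* if its queries and output are linear combinations of earlier gradients and of independent standard Gaussian vectors. The scalar coefficients may be random, but they are drawn in advance, independently of the Gaussians.

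**Lemma 1.** *For $f$ as above, each $f_i$ is $1$-smooth, and the gaps $\Delta_i:=f_i(0)-\inf f_i$ sum to at most $1$. The $e_i$-component of a linear method run on $f$ has the law of the same method run on $f_i$.*

*Proof.* We have $\inf f=\sum_i\inf f_i$ and $\langle e_i,\nabla f(x)\rangle=f_i'(\langle e_i,x\rangle)$. The $e_i$-component of a standard Gaussian vector is standard Gaussian. ∎

### 2.1 Lower bound for randomized algorithms with zeroth-order information

The hard instance of Chewi et al. is a gentle periodic slope with one hidden wall per period. A function value tells on which side of the wall the query lies, and this permits bisection. We sum $d$ independent copies. A function value then reveals only *how many* coordinates are past their walls. This is about $\log d$ bits, too few to run $d$ bisections.

Let $B(s)=3s^2-2s^3$ on $[0,1]$, with $B=0$ to the left and $B=1$ to the right. Put $q=\lfloor1/(9\varepsilon)\rfloor$. For $j\in\{1,\dots,q\}$, let $F_j$ be the $q$-periodic function with $F_j(t)=\frac16\,(B(t-j+1)-t/q)$ on $[0,q]$. Draw $j_1,\dots,j_d$ independently and uniformly, and set
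$$f(x)=\frac1d\sum_{i=1}^dF_{j_i}(\sqrt d\,x_i).\tag{1}$$
Appendix A.2 derives the following bound, which holds even when the basis is known.

**Theorem 2.** *For all $\varepsilon\in(0,\frac19)$ and $d\ge2$,*
$$\mathscr C(\varepsilon,d;\mathscr O^{0+1})\ge\Omega\Bigl(\min\Bigl\{\frac1\varepsilon,\frac d{\log d}\Bigr\}\Bigr).$$

### 2.2 A nearly optimal randomized algorithm

The building block is a round of momentum with a small damping parameter $\theta$. Write $\lfloor t\rfloor_j$ for the largest multiple of $2^j$ that is at most $t$.

> **Algorithm 1: Round$(a;n,\theta,\sigma)$**, where $n=2^J$
>
> Set $h=\theta^3$, $\eta=\theta^4$, $g_0=\nabla f(a)$ and $x_0=a-\eta g_0$. Draw $p_0\sim\mathcal N(0,\sigma^2I)$.
>
> For $t=1,\dots,n$:
> 1. set $v_{t-1}=p_{t-1}+\theta\sum_{j=0}^J\bigl(p_{t-1}-p_{\lfloor t-1\rfloor_j}\bigr)$;
> 2. (*flight*) draw $\xi_t\sim\mathrm{Exp}(1)$, and set $y_t=x_{t-1}+h\xi_tv_{t-1}$ and $g_t=\nabla f(y_t)$;
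> 3. (*correction*) set $x_t=y_t-\eta g_t$ and $p_t=p_{t-1}-hg_t$.
>
> Output $x_n$.

The random flight length makes $g_t$ an unbiased probe of the terrain just crossed, and the correction pays for the variance. The sum over $j$ consists of extra momenta that are erased every $2^j$ steps. They dissipate energy at every time scale. As a result, a round retains a definite fraction of the greatest depth it visits, however briefly it is there.

The full method runs long, weakly damped rounds first and shorter, more strongly damped rounds later. Fix integers $K\ge1$ and $N\ge2$. Let $\Lambda=C_K\log(dN)$ for a large constant $C_K$, and let $\rho=e^{-\Lambda/(10K)}$. Starting from $\tau_0=N$, define for $k=1,\dots,K$
$$\theta_k=\Lambda^{-30^k},\qquad\sigma_k=\rho^{K+1-k},\qquad m_k=\lceil N/n_k\rceil,\qquad\tau_k=m_kn_k^2,$$
where $n_k$ is the least power of two that is at least $\theta_k^{-7}\sqrt{\tau_{k-1}}$.

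> **Algorithm 2: Cascade**
>
> Set $x=0$.
>
> For $k=K,\dots,1$: draw $\ell$ uniformly from $\{0,\dots,m_k-1\}$, and repeat $x\leftarrow\text{Round}(x;n_k,\theta_k,\sigma_k)$ exactly $\ell$ times.
>
> Draw $\ell$ uniformly from $\{0,\dots,N-1\}$, and repeat $x\leftarrow x-\frac12\nabla f(x)$ exactly $\ell$ times.
>
> Output $x$.

We regard the final GD phase as level $0$. The analysis concerns one coordinate and has three parts. We ignore logarithms in this outline.

1. The terrain crossed during level $k-1$ is regular: its $2$-variation is bounded in terms of the decrease achieved (Lemmas 7 and 8).
2. On such terrain, a round with much weaker damping loses almost no energy. On a line it also cannot miss that terrain. So, in expectation, *one* round of level $k$ achieves the decrease available to *all* of level $k-1$ (Lemma 9).
3. Stopping level $k$ after a random number of rounds therefore divides the available decrease by $m_k\approx N^{2^{-k}}$. The final squared gradient is smaller than the gap by the factor $N\cdot N^{1/2}\cdots N^{2^{-K}}$.

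Appendix A.3 makes this outline rigorous.

**Theorem 3.** *For each $K\ge1$ there is a constant $C$ such that the following holds, with $L=C\log^C(dN)$. Let $f$ be separable and $1$-smooth, with $f(0)-\inf f\le1$. Then Cascade makes at most $LN$ gradient queries, and with probability at least $1/2$ its output satisfies*
$$\|\nabla f(x)\|^2\le\frac{L}{N^{2-2^{-K}}}.$$
*Consequently, for each $\delta>0$ there is $C_\delta$ such that, for all $\varepsilon\in(0,1)$ and $d\ge1$,*
$$\mathscr C(\varepsilon,d;\mathscr O^1)\le C_\delta\,\frac{\log^{C_\delta}(3d)}{\varepsilon^{1+\delta}}.$$

We have not optimized the powers of the logarithm, which grow quickly with $K$.

## 3 Conclusion

Of the two resources that beat GD on the line, randomness gives the smaller gain there, but its gain is the one that survives summation. For separable functions in the range of Table 1, the randomized query exponent is one, with or without function values. Several questions remain.

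- **Is $O(1/\varepsilon)$ attainable with no dependence on $d$?** We use a Gaussian kick so that no coordinate starts exponentially close to a hilltop, and we do not know how to avoid the resulting logarithms.
- **What can deterministic algorithms do with function values?** In high dimension, Theorem 2 and GD only place their exponent in $[1,2]$.
- **Does dimension two tensorize?** Can GD be beaten on sums of bivariate functions along unknown orthogonal planes? Our comparison argument relies on the order of the line.

## Appendix A. Proofs

### A.1 Preliminaries

The *$2$-variation* of a real function or sequence $w$ on an interval $I$ is
$$\|w\|_I=\sup_{s_0<\dots<s_k\text{ in }I}\Bigl(\sum_l\bigl(w(s_l)-w(s_{l-1})\bigr)^2\Bigr)^{1/2}.$$
It is a seminorm that lies between the oscillation and the total variation. It does not increase under monotone changes of the argument, and it is subadditive over intersecting intervals. It also satisfies $\|w^2\|_I\le2\sup_I|w|\cdot\|w\|_I$.

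The next lemma is a Poisson version of a self-normalized inequality of Bercu and Touati (2008).

**Lemma 4.** *Let each $\xi_i\sim\mathrm{Exp}(1)$ be independent of the past, and let $\alpha_i:[0,\infty)\to\mathbb R$ be continuous and determined by the past. For a fixed finite range of indices, put*
$$Z=\sum_i\Bigl(\alpha_i(\xi_i)-\int_0^{\xi_i}\alpha_i\Bigr),\qquad V=\sum_i\Bigl(\alpha_i(\xi_i)^2+\int_0^{\xi_i}\alpha_i^2\Bigr).$$
*Then $\mathbb P\{\lambda Z>\Lambda+\lambda^2V/2\}\le e^{-\Lambda}$ for every $\lambda\in\mathbb R$.*

*Proof.* By scaling, take $\lambda=1$. Differentiating logarithms shows that $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. Let $\psi=1+\alpha_i+\alpha_i^2/2>0$. The $i$-th factor of $e^{Z-V/2}$ then has conditional expectation at most $\int_0^\infty\psi(s)\,e^{-\int_0^s\psi}\,ds\le1$. Apply Markov's inequality. ∎

**Lemma 5.** *Let $\nu\in[0,1]$, $0<w_1\le\dots\le w_k$ and $c_l\ge0$. If $c_1+\dots+c_l\le Aw_l^{1+\nu}$ for all $l$, then $\sum_lc_l/w_l^\nu\le4Aw_k$.*

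*Proof.* The indices with $2^{-j-1}w_k<w_l\le2^{-j}w_k$ contribute at most $2^{1-j}Aw_k$. Sum over $j\ge0$. ∎

### A.2 Proof of Theorem 2

Each $F_j$ is $1$-smooth, with $F_j(0)=0$ and $F_j\ge-1/6$, so the function (1) belongs to our class. Say that $x$ *hits* coordinate $i$ if $\sqrt d\,x_i\bmod q\in[j_i-1,j_i)$. If $x$ does not hit $i$, then $\partial_if(x)=-1/(6q\sqrt d)$. Since $1/(6\sqrt2\,q)\ge\varepsilon$, an $\varepsilon$-stationary point hits at least $d/2$ coordinates.

Fix the seed of an algorithm that makes $N\le q/17$ queries. The answer at $x$ is determined by $x$, the set of coordinates hit, and the count
$$\#\{i:\sqrt d\,x_i\bmod q\ge j_i\}\in\{0,\dots,d\}.$$
For each of the $(d+1)^N$ sequences of counts, simulate the algorithm with those counts and the true hit sets, continuing arbitrarily on impossible transcripts. The true run is one of these simulations.

A fixed simulation learns only hit sets. Given its history, the indices $j_i$ of the coordinates not yet hit are independent, and each is uniform on at least $q-N$ values. Hence $\lceil d/2\rceil$ prescribed coordinates are first hit at prescribed times with probability at most $(q-N)^{-\lceil d/2\rceil}$. A union bound over simulations, coordinates and times bounds the success probability by
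$$(d+1)^N\,2^d\Bigl(\frac N{q-N}\Bigr)^{\lceil d/2\rceil}\le(d+1)^N2^{-d}.$$
This is below $1/2$ if $N<(d-1)/\log_2(d+1)$. Averaging over the seed completes the proof. ∎

### A.3 Proof of Theorem 3

We first study one round on a $1$-smooth function $\varphi:\mathbb R\to\mathbb R$. Throughout, $\Lambda$ exceeds a sufficiently large absolute constant, and
$$\theta\le\Lambda^{-10},\qquad\sigma\le1,\qquad n,\ 1/\theta,\ 1/\sigma\le e^{\Lambda/10},\qquad\varphi(a)-\inf\varphi\le2.\tag{2}$$
In particular, $J+1\le\Lambda$ and $g_0^2\le4$.

The *path* of the round is the polygonal curve through $a,x_0,y_1,x_1,\dots,x_n$. Step $0$ is the correction from $a$ to $x_0$. Step $t\ge1$ consists of the $t$-th flight and correction. Let $Y_t$ be the interval covered by steps $0,\dots,t$, and define
$$P_t=\|p\|_{[0,t]}^2,\qquad G_t=\sum_{i=0}^tg_i^2,\qquad\bar G_t=\sum_{i=1}^t\int_0^{\xi_i}\varphi'(x_{i-1}+shv_{i-1})^2\,ds,$$
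$$D_t=\theta\,(P_t+\Lambda\sigma^2)+\eta G_t,\qquad R_t=\varphi(a)+\tfrac12p_0^2-\varphi(x_t)-\tfrac12p_t^2.$$
Thus $R_t$ is the energy lost so far. We will compare it with the non-decreasing quantity $D_t$.

Call the round *good* if the following two conditions hold.

- We have $p_0^2\le2\Lambda\sigma^2$ and $\max_t\xi_t\le\Lambda$, and any $k\ge6\Lambda$ consecutive $\xi_t$ sum to at least $k/2$.
- The inequality $\lambda Z\le\Lambda+\lambda^2V/2$ of Lemma 4 holds for every range of consecutive indices, every $\lambda=\pm2^j$ with integer $|j|\le e^{\Lambda/5}$, and both choices
$$\alpha_i(s)=\varphi'(x_{i-1}+shv_{i-1})^2,\qquad\alpha_i(s)=hv_{i-1}\,\varphi'(x_{i-1}+shv_{i-1}).\tag{3}$$

By Lemma 4, Chernoff's bound and a union bound, the round is good with probability at least $1-e^{-\Lambda/2}$.

**Lemma 6.** *In a good round, the following hold for all $t$.*

1. *We have $p_t^2+v_t^2\lesssim D_t/\theta$, and $\varphi'^2\lesssim D_t/\eta$ on $Y_t$. If $t\ge1$, then $D_t\lesssim D_{t-1}$.*
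2. *Suppose $\varphi'^2\le H$ on $Y_t$, and let $s<t$. Each of $G_t-G_s$ and $\bar G_t-\bar G_s$ is $\lesssim$ the other plus $\Lambda H+e^{-\Lambda}$. In particular, $\bar G_t\lesssim\Lambda D_t/\eta$.*
3. *We have $|R_t|+\|R\|_{[0,t]}\lesssim\Lambda D_t$.*
4. *We have $\varphi(a)-\varphi(x_t)+2\Lambda\sigma^2\ge D_t/(8\Lambda)$.*

*Proof.* Both $|p_t|$ and $|v_t|$ are at most $|p_0|+2\sqrt{P_t}$. By smoothness, $|\varphi'|\le2|g_t|$ on the $t$-th correction, and $|\varphi'|\le|g_t|+\Lambda h|v_{t-1}|$ on the $t$-th flight. Moreover,
$$|g_t|\le2|g_{t-1}|+\Lambda h|v_{t-1}|,\qquad\sqrt{P_t}\le\sqrt{P_{t-1}}+h|g_t|.$$
These bounds give (1).

Since $D_0\le1$, part (1) gives $D_n\le C^n$. So every $V$ in the definition of a good round is at most $\exp(Ce^{\Lambda/10})\le2^{e^{\Lambda/5}}$. Choosing the best available $\lambda$ yields
$$|Z|\lesssim\sqrt{\Lambda V}+e^{-\Lambda}.\tag{4}$$
For the first choice in (3), $Z$ is the difference of the two quantities in part (2), and $V$ is at most $H$ times their sum. Part (2) follows by AM–GM, using $D_t\ge\theta\sigma^2\ge e^{-3\Lambda/10}$ for the last claim.

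Let $M_t$ be the sum $Z$ over indices $1,\dots,t$ for the second choice in (3). Squaring (4) and summing over a partition gives
$$\|M\|_{[0,t]}^2\lesssim\Lambda h^2\,\frac{D_t}\theta\,(G_t+\bar G_t)+ne^{-2\Lambda}\lesssim\Lambda^2\theta D_t^2.\tag{5}$$

Next, let $S_t^j$ be the sum of the squared increments of $p$ along $0,2^j,2\cdot2^j,\dots,\lfloor t\rfloor_j,t$, and put $S_t=\sum_{j=0}^JS^j_t$. Write $\mathrm dw=w_t-w_{t-1}$. The definition of $M$ gives $\varphi(x_{t-1})-\varphi(y_t)=v_{t-1}\,\mathrm dp+\mathrm dM$, and expanding squares gives
$$v_{t-1}\,\mathrm dp=\tfrac12\,\mathrm d(p^2)+\tfrac\theta2\,\mathrm dS-\tfrac12\bigl(1+\theta(J+1)\bigr)h^2g_t^2.$$
The correction lowers $\varphi$ by an amount within $\eta^2g_t^2/2$ of $\eta g_t^2$. Since $h^2=\theta^2\eta$, summing over the steps yields
$$R_t=\tfrac\theta2S_t+A_t+M_t,\tag{6}$$
where $A_t$ is non-decreasing and $\eta G_t/2\le A_t\le2\eta G_t$.

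On $[0,t]$, the sequence $S^j$ is a non-decreasing sequence bounded by $P_t$, plus the square of $w_s=p_s-p_{\lfloor s\rfloor_j}$. As $|w|\le\sqrt{P_t}$ and $\|w\|_{[0,t]}\le2\sqrt{P_t}$, we get $\|S^j\|_{[0,t]}\le5P_t$. Together with (5) and (6), this proves (3).

Finally, we use the Rademacher–Menshov decomposition. Every subinterval of $[0,t]$ with integer endpoints splits into at most $2(J+1)$ dyadic intervals. By Cauchy–Schwarz, $P_t\le2\Lambda S_t$. So (5) and (6) give
$$R_t+\theta\sigma^2/4\ge D_t/(4\Lambda)-|M_t|\ge D_t/(8\Lambda).$$
Since $p_0^2/2\le\Lambda\sigma^2$, this proves (4). ∎

We now describe the terrain that a round can cross. For a segment $I$ and $\tau\ge1$, let
$$\omega_\tau(I)=\|\varphi\|_I+\Bigl(\int_I\varphi'^2\Bigr)^{2/3}+\frac{|I|^2}\tau.$$
Put $u(z)=\varphi(a)-\varphi(z)+\mu$. We say that $b$ is *$(Q,\tau,\mu)$-reachable* from $a$ if

- **(R1)** $u(z)\ge0$ and $\omega_\tau([a,z])\le Q\,(u(z)+\varphi'(z)^2)$ for all $z\in[a,b]$, and
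- **(R2)** $\omega_\tau([a,b])\le Q\,u(b)$.

Increasing $Q$, $\tau$ or $\mu$ preserves reachability.

**Lemma 7.** *If $b$ is $(Q,\tau,\mu)$-reachable from $a$ and $c$ is $(Q,\tau',\mu')$-reachable from $b$, then $c$ is $(Q,\tau+\tau',\mu+\mu')$-reachable from $a$. Also, $a-\varphi'(a)/2$ is $(8,1,0)$-reachable from $a$.*

*Proof.* Every $z\in[a,c]$ lies in $[a,b]$ or in $[b,c]$. In the first case, (R1) is inherited. In the second case, which includes $z=c$, subadditivity and Cauchy–Schwarz give
$$\omega_{\tau+\tau'}([a,z])\le\omega_\tau([a,b])+\omega_{\tau'}([b,z]).$$
Now add (R2) for $[a,b]$ to the relevant inequality for $[b,z]$.

For the last claim, put $g=\varphi'(a)$. Along the gradient step, $\varphi$ decreases monotonically, by between $3g^2/8$ and $5g^2/8$ in total, and $|g|/2\le|\varphi'|\le3|g|/2$. Hence the segment has $\omega_1\le2g^2$, and both conditions follow. ∎

**Lemma 8.** *In a good round, $x_n$ is $(\theta^{-2},n^2,2\Lambda\sigma^2)$-reachable from $a$, and*
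$$\varphi(a)-\varphi(x_n)+2\Lambda\sigma^2\ge\theta^2\bigl(\varphi(a)-\min_{Y_n}\varphi\bigr).\tag{7}$$

*Proof.* We bound the three terms of $\omega_{n^2}(Y_t)$ using Lemma 6. Summing over flights and corrections gives $|Y_t|\lesssim n\sqrt{D_t}$ and
$$\int_{Y_t}\varphi'^2\lesssim h\sqrt{D_t/\theta}\;\bar G_t+\eta\sum_{i\le t}|g_i|^3\lesssim\theta^{-2}D_t^{3/2}.$$
Let $T_i$ be the total variation of $\varphi$ along step $i$. By Cauchy–Schwarz on each flight,
$$\sum_{i\le t}T_i^2\lesssim\Lambda h^2(D_t/\theta)\,\bar G_t+(\eta G_t)^2\lesssim D_t^2.$$
The path crosses $Y_t$ from one end to the other, so $\|\varphi\|_{Y_t}$ is at most the $2$-variation of $\varphi$ along the path. Compare the latter function with the one that equals $\varphi(x_i)$ throughout step $i$. This gives
$$\|\varphi\|_{Y_t}\lesssim\|\varphi(x_\cdot)\|_{[0,t]}+\Bigl(\sum_{i\le t}T_i^2\Bigr)^{1/2}\lesssim\|R\|_{[0,t]}+\|p^2\|_{[0,t]}+D_t\lesssim D_t/\theta.$$
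Altogether, $\omega_{n^2}(Y_t)\lesssim\theta^{-4/3}D_t$.

Take $\mu=2\Lambda\sigma^2$. On step $0$ we have $u\ge\mu$ and $\varphi'^2\ge g_0^2/4$, so $u+\varphi'^2\ge D_0$. On step $t\ge1$, the function $\varphi$ exceeds $\varphi(x_{t-1})$ by at most
$$C\Lambda h\sqrt{D_{t-1}/\theta}\,\sqrt{D_t/\eta}\lesssim\Lambda\sqrt\theta\,D_{t-1}.$$
By Lemma 6(4), it follows that $u\ge D_{t-1}/(16\Lambda)\gtrsim D_t/\Lambda$ on that step. Thus $\omega_{n^2}(Y_t)\le\theta^{-2}u(z)$ for every $z$ on step $t\ge1$.

Every $z\in[a,x_n]$ lies on some step $t$, and then $[a,z]\subseteq Y_t$. This proves (R1). Taking $t=n$ and $z=x_n$ proves (R2) and (7). ∎

The next lemma is the main step. It shows that a weakly damped round crosses any reachable terrain at the accelerated rate.

**Lemma 9.** *Let $b$ be $(Q,\tau,\mu)$-reachable from $a$, with $Q\ge1$. Suppose that*
$$\theta\le(\Lambda Q)^{-10},\qquad n\ge\theta^{-7}\sqrt\tau,\qquad\mu\le\sigma^2/4.$$
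*Then*
$$\mathbb E\bigl[\mathbf 1_{\rm good}\,\bigl(\varphi(a)-\varphi(x_n)+2\Lambda\sigma^2\bigr)\bigr]\ge\frac{\theta^2}{10}\,\bigl(\varphi(a)-\varphi(b)\bigr).$$

*Proof.* By (7), the integrand is non-negative. So we may assume that $\varphi(b)<\varphi(a)$ and, by symmetry, that $b>a$. We will use only (R1), so we may also replace $b$ by a minimizer of $\varphi$ on $[a,b]$.

With probability at least $1/10$, the round is good and $p_0\ge\sigma$. By (7), it suffices to show that the path reaches $b$ on this event. Suppose instead that $r_t:=\max Y_t<b$ for all $t\le n$. Define
$$W(z)=\omega_\tau([a,z])+g_0^2+\sigma^2,\qquad W_t=W(r_t).$$
Both are non-decreasing. Call a point $z$ *early* if $g_0<-\sigma$ and $z<a+|g_0|/4$, and *late* otherwise. A time $t$ is early or late according to $r_t$.

*Step 1: the terrain.* We claim that for $z\in[a,b)$,
$$\varphi'(z)^2\lesssim W(z),\qquad\text{and}\qquad W(z)\lesssim Q\,(u(z)+\sigma^2)\ \text{ if $z$ is late.}\tag{8}$$

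If $\varphi'(z)>0$, then $\varphi$ increases on $[z,z+\varphi'(z)]$. Since $b$ is a minimizer, this segment lies in $[a,b]$. The condition $u\ge0$ at its right end gives $\varphi'(z)^2\le2u(z)$. In particular, $g_0<\sigma$.

If $\varphi'(z)\le0$ and $z-a\ge|g_0|/4$, then $|\varphi'(z)|\le5(z-a)$. The condition $u\ge0$ at $z+\varphi'(z)/5$ gives $\varphi'(z)^2\le6u(z)$.

So whenever $z-a\ge|g_0|/4$, condition (R1) yields $\omega_\tau([a,z])\le7Qu(z)$. Here also $g_0^2\lesssim\|\varphi\|_{[a,z]}$ and $u(z)\le W(z)$, which proves (8). If instead $z-a<|g_0|/4$, then $\varphi'(z)^2+\omega_\tau([a,z])\lesssim g_0^2$. Such a point is late only if $|g_0|\le\sigma$, so (8) holds again.

At early times, a direct induction shows that the path has only moved right, through a region where $\frac54g_0\le\varphi'\le\frac34g_0<0$. Hence at these times $p$ is increasing, $v_t\ge p_t$, and $W_t\lesssim g_0^2$.

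*Step 2: the round loses little energy.* We prove by induction on $t$ that
$$D_t\le\sqrt\theta\,W_t\qquad\text{and}\qquad v_t\ge p_t/2>0.\tag{9}$$
This is clear for $t=0$. Assume it holds before time $t$. By Lemma 6(1), $D_s\lesssim\sqrt\theta\,W_s$ for all $s\le t$. Also, the first $t$ flights go to the right.

Let $\gamma$ be the path and $r$ its running maximum, and fix $s\le t$. Through step $s$, the path moves left only during corrections, over which $|\varphi'|$ integrates to at most $2\eta G_s\le2D_s$. Rightward motion below the running maximum only retraces leftward motion. So $\varphi(\gamma)-\varphi(r)$ has total variation at most $4D_s$, and
$$|\varphi'(\gamma)^2-\varphi'(r)^2|\le2\int_\gamma^r|\varphi'|\le4D_s.$$
Since $r$ is monotone, $\varphi(r)$ has $2$-variation at most $W_s$. Combining these facts with (8) and Lemma 6(3), we get
$$\varphi'^2\lesssim W_s\ \text{ on }Y_s,\qquad\|p^2\|_{[0,s]}\lesssim W_s.\tag{10}$$

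If $s$ is late, then (8) also gives
$$\tfrac12p_s^2=\varphi(a)-\varphi(x_s)+\tfrac12p_0^2-R_s\ge u(r_s)+\tfrac14\sigma^2-C\Lambda D_s\gtrsim W_s/Q.$$
For late $s\ge1$, the differences $|p_s-p_{s-1}|\lesssim h\sqrt{W_s}$ and $|v_s-p_s|\le\Lambda\sqrt{\theta D_s}$ are therefore at most $|p_s|/2$. As $p_{s-1}>0$, this forces $p_s>0$. This proves the second half of (9) at late times, and Step 1 covers early times. It also shows that
$$p_s\gtrsim\sqrt{W_s/Q}\quad\text{and, if }s\ge1,\quad v_{s-1}\ge p_s/4\qquad\text{for all late }s\le t.\tag{11}$$

It remains to improve the bound on $D_t$. Let $t_0$ be the first late time, or $t_0=t$ if there is none up to $t$. If $t_0\ge1$, then $p$ is positive and increasing before $t_0$, so (10) gives
$$\Bigl(h\sum_{0<i<t_0}|g_i|\Bigr)^2=P_{t_0-1}\le p_{t_0-1}^2-p_0^2\lesssim W_t.$$
Since $g_i^2\lesssim W_t$ for every $i\le t$, we obtain $P_{t_0}\lesssim W_t$ and $G_{t_0}\lesssim W_t/h$. These bounds are trivial if $t_0=0$.

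Now suppose $t_0<t$, so that all times in $[t_0,t]$ are late. For $t_0\le s_0<\dots<s_k\le t$, (11) gives
$$(p_{s_l}-p_{s_{l-1}})^2\lesssim Q\,(p_{s_l}^2-p_{s_{l-1}}^2)^2/W_{s_l}.$$
By (10) and Lemma 5 with $\nu=1$, these terms sum to $O(QW_t)$. Hence $P_t\lesssim QW_t$.

Next, put $c_i=\int_{x_{i-1}}^{y_i}\varphi'^2\ge0$. The signed integrals of $\varphi'^2$ over flights and corrections telescope, so for $s\le t$,
$$\sum_{i\le s}c_i\le\int_a^{r_s}\varphi'^2+4\eta\sum_{i\le s}|g_i|^3\lesssim W_s^{3/2}.$$
By (11) and Lemma 5 with $\nu=1/2$,
$$\bar G_t-\bar G_{t_0}=\sum_{t_0<i\le t}\frac{c_i}{hv_{i-1}}\lesssim\frac{\sqrt Q\,W_t}h.$$
Lemma 6(2) and (10) now give $G_t\lesssim(\sqrt Q/h+\Lambda)W_t$.

Since $\eta/h=\theta$, in all cases $D_t\lesssim\theta(Q+\Lambda)W_t$. By the assumption on $\theta$, this implies $D_t\le\sqrt\theta\,W_t$ and closes the induction.

*Step 3: the round cannot last so long.* The update rules give
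$$h\sum_{i=1}^t\xi_iv_{i-1}=x_t-a+\eta g_0+\theta(p_0-p_t)\lesssim\sqrt{\tau W_t}.$$
For every $s\ge1$, we have $v_s\gtrsim h\sqrt{W_s/Q}$. At late times this follows from (9) and (11). At early times it follows from $v_s\ge p_s\ge\frac34h|g_0|$.

Let $k\ge6\Lambda$, $s\ge1$ and $t=s+k\le n$. Keeping only the last $k$ terms of the sum above, we find
$$h^2k\sqrt{W_s/Q}\lesssim\sqrt{\tau W_{s+k}}.$$
So $W$ doubles every $O(\sqrt{Q\tau}/h^2)$ steps. However, $W_1\ge\sigma^2\ge e^{-\Lambda/5}$, while Step 1 and (2) give $W_n\lesssim Q\le e^{\Lambda/10}$. There are therefore at most $\Lambda$ doublings, and $n\lesssim\Lambda\theta^{-6}\sqrt{Q\tau}$. This contradicts $n\ge\theta^{-7}\sqrt\tau$. ∎

*Proof of Theorem 3.* Below, $L$ denotes a power of $\Lambda$ whose exponent depends only on $K$ and may change from line to line. From $\tau_k\le n_k(N+n_k)$, induction gives $n_k\le LN^{1-2^{-k}}$. Hence Cascade makes at most $LN$ queries, and
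$$Nm_1\cdots m_K\ge N^{2-2^{-K}}/L.\tag{12}$$

Put $Q_0=\Lambda^2$ and $\mu_0=0$. For $k\ge1$, put $Q_k=\theta_k^{-2}$ and $\mu_k=2\Lambda m_k\sigma_k^2$. Then $\theta_k\le(\Lambda Q_{k-1})^{-10}$. Take $C_K$ so large that $dN^3L\rho\le1$ for each of the finitely many powers $L$ that occur. Then the parameter conditions in (2) hold at every level, and
$$\mu_{k-1}\le\sigma_k^2/4,\qquad\sum_k\mu_k\le\rho.$$

Cascade is linear. By Lemma 1, we may follow a single coordinate, with $\varphi=f_i$. Call the run *alive* while all of its rounds have been good. By (7), every round of a live run starts from a point where $\varphi\le\varphi(0)+\rho$, so all of (2) holds for it. Define
$$\Gamma_k(x)=\sup\{\varphi(x)-\varphi(b):b\text{ is }(Q_k,\tau_k,\mu_k)\text{-reachable from }x\}.$$
This function is non-negative. It is also upper semicontinuous, because reachability is a closed condition and reachable points are locally bounded. Let $X_k$ be the point at which level $k$ starts, and put
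$$E_k=\mathbb E\bigl[\mathbf 1_{\text{alive at }X_k}\,\Gamma_k(X_k)\bigr].$$
Then $E_K\le\Delta_i$.

Fix $k\ge1$. Extend level $k$ to all $m_k$ rounds, with iterates $z_0=X_k,z_1,\dots,z_{m_k}$. Let $\chi_\ell$ indicate that the run is alive at $z_\ell$. Lemma 9, applied conditionally on the past, gives
$$\frac{\theta_k^2}{10}\,\mathbb E[\chi_\ell\,\Gamma_{k-1}(z_\ell)]\le\mathbb E\bigl[\chi_{\ell+1}\bigl(\varphi(z_\ell)-\varphi(z_{\ell+1})+2\Lambda\sigma_k^2\bigr)\bigr].$$
Sum over $\ell<m_k$. The right side telescopes up to the last live iterate, which is $(Q_k,\tau_k,\mu_k)$-reachable from $z_0$ by Lemmas 7 and 8. Since $X_{k-1}=z_\ell$ for an independent uniform index $\ell$,
$$E_{k-1}\le\frac{10}{\theta_k^2m_k}\,(E_k+\mu_k).\tag{13}$$

At level $0$, each step lowers $\varphi$ by at least $\frac38\varphi'^2$. By Lemma 7, the point reached after all $N$ steps is $(Q_0,\tau_0,0)$-reachable from $X_0$. So the output $X$ satisfies
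$$\mathbb E[\mathbf 1_{\rm alive}\,\varphi'(X)^2]\le\frac{8E_0}{3N}\le\frac{L\Delta_i}{N^{2-2^{-K}}}+L\rho,$$
where the last inequality uses (12) and (13).

Finally, let $\mathcal A$ be the event that all $d$ coordinates stay alive. Its complement has probability at most $dKNe^{-\Lambda/2}\le1/4$. Summing over the coordinates and using $\sum_i\Delta_i\le1$, we obtain
$$\mathbb E\bigl[\mathbf 1_{\mathcal A}\,\|\nabla f(x)\|^2\bigr]\le L/N^{2-2^{-K}}.$$
Markov's inequality proves the first claim.

For the second claim, choose $K$ with $2/(2-2^{-K})<1+\delta/2$. Take $N=\lceil C\varepsilon^{-1-\delta/2}\log^C(3d)\rceil$, with $C$ large in terms of $\delta$. Then the bound on $\|\nabla f(x)\|^2$ is below $\varepsilon^2$, and $LN\le C_\delta\,\varepsilon^{-1-\delta}\log^{C_\delta}(3d)$. ∎
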